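# The weak recovery threshold for multi-index models with unknown covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-index model, the response depends on $d$ Gaussian covariates through a few linear combinations. When the inverse regression curve is flat and the covariance matrix is known, spectral methods begin to recover these combinations at $d/\Lambda$ observations, where $\Lambda$ is determined by the link. We study this threshold when the covariance matrix is unknown and has condition number at most $\kappa$. A single polynomial-time estimator, which uses neither the link nor $\kappa$, succeeds above $d\kappa_0^2/\{\Lambda+(\kappa_0-1)^2\}$ observations, where $\kappa_0=\min(\kappa,1+\Lambda)$. For an unrestricted covariance matrix, this is $d$ more observations than in the known case. We prove that no estimator succeeds below this threshold for symmetric mixtures of linear regressions with signal-to-noise ratio at most two. For general links, we prove a matching low-degree lower bound, and show that any improvement would also beat the conjectured computational threshold for a known covariance matrix.

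## 1 Introduction

Suppose that a real response $y$ and a covariate vector $x\sim N_d(0,\Sigma)$ satisfy
$$
y\perp\!\!\!\perp x\mid B^{\mathrm T}x, \tag{1}
$$
where $B\in\mathbb R^{d\times K}$ is unknown and $K$ is fixed. We observe $n$ independent copies of $(y,x)$, with $n/d\to\delta\in(0,\infty)$. The first step in learning such a model is weak recovery: finding linear combinations of $x$ whose correlation with $B^{\mathrm T}x$ stays away from zero. Sliced inverse regression (Li, 1991) uses $E(x\mid y)$ for this purpose. That curve vanishes in phase retrieval and in symmetric mixtures of regressions, so second moments must be used instead (Cook and Weisberg, 1991; Li, 1992). Recovery then begins only at a critical value of $\delta$.

The critical value is well understood when $\Sigma$ is known. Lu and Li (2020) described the phase transition of spectral estimators for $K=1$, and Mondelli and Montanari (2019) found the best threshold, which we write as $1/\Lambda$. Troiani et al. (2025) identified the corresponding message-passing threshold for general $K$. Spectral methods for that case were developed by Defilippis et al. (2025), Kovačević et al. (2025) and Krzakala et al. (2026). These papers take $\Sigma=I_d$, which requires the covariates to be whitened. When $n$ is proportional to $d$, however, $\Sigma$ cannot be estimated consistently.

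Two lines of work go beyond isotropic covariates, both for $K=1$. Zhang et al. (2023) analysed correlated Gaussian covariates when the direction is drawn at random, independently of $\Sigma$. Their guarantee is not uniform over directions. Dudeja et al. (2020), Maillard et al. (2020) and Zhang et al. (2026) studied orthogonally or unitarily invariant designs. Whitening by the sample covariance matrix produces such a design, so the sufficiency of $\delta>1+1/\Lambda$ for a known single-index link is implicit in that work. This leaves open whether the additional $d$ observations are needed, how many are needed for well-conditioned covariates, and what happens when $K>1$.

We address these questions uniformly over all $B$ and all $\Sigma$ with condition number at most $\kappa\in[1,\infty]$. The threshold is
$$
\delta_\kappa=
\begin{cases}
\kappa^2/\{\Lambda+(\kappa-1)^2\}, & \kappa\le 1+\Lambda,\\
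1+1/\Lambda, & \kappa\ge 1+\Lambda.
\end{cases} \tag{2}
$$
We attain it for every $K$ without knowing the link or $\kappa$, including cases with $n<d$. Our lower bounds use a covariance matrix that differs from the identity by a matrix of rank $K$. They hold for all estimators in the examples of §5. For general links they are computational, and take the form of a reduction and a low-degree bound.

## 2 A Review on Weak Recovery

### 2.1 Multi-index models

Let $\Sigma$ be positive definite, normalize $B$ by $B^{\mathrm T}\Sigma B=I_K$, and put $z=B^{\mathrm T}x$. We call the law of $(y,z)$ the link, and keep it fixed as $d\to\infty$. A link is *symmetric* if $E(z\mid y)=0$. It is *noisy* if the conditional laws of $z$ given $y$ have uniformly bounded densities with respect to $N_K(0,I_K)$.

Let $\mathcal C_\kappa$ be the set of normalized pairs $(\Sigma,B)$ with $\lambda_{\max}(\Sigma)\le\kappa\lambda_{\min}(\Sigma)$. The overlap of a non-zero $W\in\mathbb R^{d\times K}$ is
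$$
\mathrm{ov}(W)=\frac{\|B^{\mathrm T}\Sigma W\|_{\mathrm F}^2}{\mathrm{tr}(W^{\mathrm T}\Sigma W)}.
$$
It is the proportion of the variance of $W^{\mathrm T}x$ that is explained by $z$.

**Definition 1.** An estimator $\hat B$ achieves weak recovery over $\mathcal C_\kappa$ if, for some $c>0$,
$$
\inf_{(\Sigma,B)\in\mathcal C_\kappa}\mathrm{pr}\{\mathrm{ov}(\hat B)\ge c\}\to1 .
$$

### 2.2 The threshold for a known covariance matrix

Write $\|\cdot\|$ for the operator norm, and define
$$
G(y)=E(zz^{\mathrm T}\mid y)-I_K,\qquad \mathcal F=E\{G(y)\otimes G(y)\},\qquad \Lambda=\|\mathcal F\|.
$$
We assume that $\Lambda>0$. Note that $E(G)=0$ and $G\succeq-I_K$.

The norm $\Lambda$ is the largest eigenvalue of $\mathcal F$. Indeed, if $M=\sum_j\sigma_ju_jv_j^{\mathrm T}$ is a singular value decomposition, then
$$
\mathrm{vec}(M)^{\mathrm T}\mathcal F\,\mathrm{vec}(M)=E\sum_{j,k}\sigma_j\sigma_k(u_j^{\mathrm T}Gu_k)(v_j^{\mathrm T}Gv_k).
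$$
By the Cauchy–Schwarz inequality, its absolute value is at most the geometric mean of the same form at $\sum_j\sigma_ju_ju_j^{\mathrm T}$ and at $\sum_j\sigma_jv_jv_j^{\mathrm T}$. It is therefore at most $\lambda_{\max}(\mathcal F)\|M\|_{\mathrm F}^2$.

The following unproved conjecture formalizes the usual view that $1/\Lambda$ is the computational threshold; see Troiani et al. (2025) for evidence. We use it only to interpret Theorem 2.

**Conjecture 1.** For a noisy symmetric link and $\Sigma=I_d$, no polynomial-time estimator achieves weak recovery when $\delta<1/\Lambda$.

Noise is assumed because lattice methods can solve certain noiseless problems from $d+1$ observations (Song et al., 2021).

## 3 Spectral Estimation with Unknown Covariance

### 3.1 Problem formulation

Given a weight function $T$ whose values are symmetric $K\times K$ matrices, let $W_T$ solve
$$
\underset{W\in\mathbb R^{d\times K}}{\text{maximize}}\ \ Q_T(W)=\frac1n\sum_{i=1}^n x_i^{\mathrm T}W\,T(y_i)\,W^{\mathrm T}x_i\quad\text{subject to }\|W\|_{\mathrm F}=1. \tag{3}
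$$
Thus $\mathrm{vec}(W_T)$ is a leading eigenvector of $n^{-1}\sum_iT(y_i)\otimes x_ix_i^{\mathrm T}$. The weights that attain (2) have the form
$$
T(y)=A(y)\{I_K+qA(y)\}^{-1},\qquad A(y)=bG(y)-aI_K, \tag{4}
$$
for scalars $a\ge0$ and $b,q>0$. For $K=1$ and $a=0$, this is the form used by Mondelli and Montanari (2019).

The shift $a$ protects against the unknown covariance matrix. When $\kappa\ge1+\Lambda$, we choose it so that $Q_T$ is negative whenever $W^{\mathrm T}x$ is uncorrelated with $z$, yet positive for some other $W$. These two properties survive every invertible linear transformation of $x$, so $\Sigma$ becomes irrelevant. For smaller $\kappa$, a smaller shift suffices.

### 3.2 Selection of the weight function

Since $G$ and the constants in (4) are unknown, we search over sliced weight functions. At level $m$, cut the real line into right-closed slices at the points $j2^{-m}$, where $j$ is an integer with $|j|\le m2^m$. Let $\mathcal W_m$ contain the weight functions that are constant on each slice and whose entries are multiples of $2^{-m}$ in $[-m,m]$.

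**Algorithm 1.**

1. Reserve $\lceil n^{1/2}\rceil$ observations for validation, and let $\hat E$ denote the average over them. Take the largest $m$ with $|\mathcal W_m|\le n^{1/8}$.
2. For each $T\in\mathcal W_m$, solve (3) on the remaining observations.
3. Return the solution $\hat B$ with the largest score
$$
\max_t\ \frac{\big\|\hat E\{1(y\le t)W^{\mathrm T}xx^{\mathrm T}W\}-\hat E\{1(y\le t)\}\,\hat E(W^{\mathrm T}xx^{\mathrm T}W)\big\|_{\mathrm F}}{\hat E(\|W^{\mathrm T}x\|^2)},
$$
where $t$ ranges over the cut points of level $m$.

The algorithm uses only the data and $K$, and solves at most $n^{1/8}$ symmetric eigenvalue problems of order $Kd$.

## 4 Theoretical Results

We first treat a response with finitely many values.

**Proposition 1.** Suppose that $y$ takes finitely many values and that $\delta>\delta_\kappa$. There are constants $c,C>0$ such that every $(\Sigma,B)\in\mathcal C_\kappa$ has a non-random weight function $T$, with $\max_y\|T(y)\|\le C$, for which the following holds. With probability tending to one uniformly over $\mathcal C_\kappa$, every $T'$ with $\max_y\|T'(y)-T(y)\|\le c$ satisfies
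$$
\mathrm{vec}(M)^{\mathrm T}\mathcal F\,\mathrm{vec}(M)\ge c\,\mathrm{tr}(W_{T'}^{\mathrm T}\Sigma W_{T'}),\qquad M=B^{\mathrm T}\Sigma W_{T'}. \tag{5}
$$
If $\kappa\ge1+\Lambda$, then $T$ does not depend on $(\Sigma,B)$.

Slicing and validation remove the restriction on $y$ and the need to know $T$.

**Theorem 1.** For every link with $\Lambda>0$, every $\kappa\in[1,\infty]$ and every $\delta>\delta_\kappa$, Algorithm 1 achieves weak recovery over $\mathcal C_\kappa$.

We turn to lower bounds. Put $\kappa_0=\min(\kappa,1+\Lambda)$, $s=1/\kappa_0$ and $\theta=1-s$. For $U\in\mathbb R^{d\times K}$ with orthonormal columns, the pair
$$
\Sigma_U=I_d-\theta UU^{\mathrm T},\qquad B_U=s^{-1/2}U \tag{6}
$$
belongs to $\mathcal C_\kappa$. Shrinking the covariance along the signal was used by Diakonikolas et al. (2019) in lower bounds for robust linear regression. Here it gives the sharp constant. Under (6), $E(U^{\mathrm T}xx^{\mathrm T}U\mid y)-I_K=sG-\theta I_K$, and
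$$
\big\|E\{(sG-\theta I_K)^{\otimes2}\}\big\|=s^2\Lambda+\theta^2=\min_{1/\kappa\le t\le1}\{t^2\Lambda+(1-t)^2\}=\frac1{\delta_\kappa}. \tag{7}
$$
The term $s^2\Lambda$ measures the signal left in the responses, and $\theta^2$ measures the signal introduced into the covariates. Also, since $s\le1$,
$$
\mathrm{ov}(W)\le\|U^{\mathrm T}W\|_{\mathrm F}^2/\|W\|_{\mathrm F}^2. \tag{8}
$$

The next result is a reduction that loses nothing in the constant.

**Theorem 2.** Let $P$ be a symmetric link and let $\delta<\delta_\kappa$. There are a symmetric link $P'$, noisy if $P$ is noisy, and a ratio $\delta'<1/\Lambda(P')$ with the following property. If an estimator achieves weak recovery for $P$ over $\mathcal C_\kappa$ at ratio $\delta$, then, applied to a subsample, it achieves weak recovery for $P'$ with $\Sigma=I_d$ at ratio $\delta'$.

Under Conjecture 1, Theorems 1 and 2 identify $\delta_\kappa$ as the polynomial-time threshold for every noisy symmetric link.

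We also give a bound in the low-degree framework (Hopkins, 2018; Kunisky et al., 2019). Let $\mathbb P$ be the law of the sample under (6) with $U$ uniformly distributed. Let $\mathbb Q$ be its law when the $x_i$ are standard normal and independent of the $y_i$, whose marginal law is unchanged.

**Theorem 3.** Let the link be symmetric, $\delta<\delta_\kappa$ and $D=o(d/\log d)$. There is a constant $C$ such that, for large $d$,
$$
(E_{\mathbb P}\psi)^2\le C\,E_{\mathbb Q}(\psi^2)
$$
for every polynomial $\psi$ of degree at most $D$ in $x_1,\ldots,x_n$ whose coefficients are square-integrable functions of $y_1,\ldots,y_n$.

**Remark 1.** For $\kappa>1$, weak recovery would give a test of $\mathbb Q$ against $\mathbb P$ with vanishing errors. The ratio $\mathrm{tr}(\hat B^{\mathrm T}\Sigma\hat B)/\|\hat B\|_{\mathrm F}^2$ equals one under $\mathbb Q$. By (8), it is at most $1-\theta c$ with high probability under $\mathbb P$, and $n^{1/2}$ further observations estimate it consistently.

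## 5 Mixtures of Regressions and Phase Retrieval

We now give examples in which (2) is sharp without any restriction on computation. Let $K=1$ and
$$
y=\chi\gamma^{1/2}z+(1-\gamma)^{1/2}e,\qquad 0<\gamma\le1, \tag{9}
$$
where $\chi$ is a uniform random sign, $e\sim N(0,1)$, and $\chi,e,x$ are independent. This is the symmetric mixture of linear regressions with signal-to-noise ratio $\gamma/(1-\gamma)$. The case $\gamma=1$ is equivalent to noiseless phase retrieval. Here $G(y)=\gamma(y^2-1)$ and $\Lambda=2\gamma^2$.

**Theorem 4.** In model (9), suppose that $\gamma\le2/3$ or that $\kappa\le1+\gamma/2$. If $\delta<\delta_\kappa$, there is a prior on $\mathcal C_\kappa$ under which $E\{\mathrm{ov}(\hat B)\}\to0$ for every estimator $\hat B$.

**Corollary 1.** Over all estimators, the weak recovery threshold on $\mathcal C_\kappa$ in model (9) is $\delta_\kappa$ if $\gamma\le2/3$, and is $\min(\delta_\kappa,1)$ if $\gamma=1$.

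For $\gamma\le2/3$, not knowing $\Sigma$ therefore raises the required sample size from $d/(2\gamma^2)$ to $d+d/(2\gamma^2)$, up to $o(d)$. Table 1 shows that mild uncertainty about $\Sigma$ already incurs much of this cost.

**Table 1.** Values of $\delta_\kappa$, computed from (2).

| Link | $\Lambda$ | $\kappa=1$ | $\kappa=1.25$ | $\kappa=1.5$ | $\kappa=2$ | $\kappa=\infty$ |
|---|---|---|---|---|---|---|
| Model (9), $\gamma=1$ | $2$ | 0.50 | 0.76 | 1.00 | 1.33 | 1.50 |
| Model (9), $\gamma=1/2$ | $1/2$ | 2.00 | 2.78 | 3.00 | 3.00 | 3.00 |
| $y=\mathrm{sign}(z_1z_2)$ | $4/\pi^2$ | 2.47 | 3.34 | 3.47 | 3.47 | 3.47 |

## 6 An Extension to Unlabelled Covariates

Suppose that $N$ covariate vectors are observed, and that each response is revealed independently with a fixed probability $p$. A missing response can be coded as a separate response value, at which $G=0$. This replaces $\Lambda$ by $p\Lambda$, and Theorems 1–3 apply with $\delta=\lim N/d$.

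Write $n=pN$ for the expected number of labels. For $\kappa=\infty$, the condition for recovery becomes
$$
n\,(1-d/N)>d/\Lambda .
$$
Each label is thus discounted by the factor $1-d/N$. The condition reduces to $n>d+d/\Lambda$ when all responses are observed, and approaches the known-covariance threshold as $N/d$ grows.

## 7 Discussion

The cost of an unknown covariance matrix increases with $\kappa$ until $\kappa=1+\Lambda$, and equals $d$ observations from then on. If a working matrix $\Sigma_0$ is available, the results apply to $\Sigma_0^{-1/2}x$. They then describe how accurate $\Sigma_0$ must be to reduce the required sample size.

Our guarantees are asymptotic, and the grid in Algorithm 1 is designed for the proof rather than for moderate samples. We have not determined the best overlap above the threshold. For general links, optimality among all polynomial-time estimators rests on Conjecture 1, as it does when $\Sigma$ is known.

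## Appendix A. Proof of Proposition 1

All constants and $o_p(1)$ terms below are uniform over $\mathcal C_\kappa$. Identity factors in tensor products are omitted.

*Whitening.* Rescaling $x$ changes neither (3) nor (5), so assume that $\|\Sigma\|=1$. Let $O$ be an orthogonal matrix whose first $K$ columns are $\Sigma^{1/2}B$. Put
$$
\tilde x_i=O^{\mathrm T}\Sigma^{-1/2}x_i,\qquad \Omega=O^{\mathrm T}\Sigma^{-1}O,\qquad J=(I_K,0)^{\mathrm T},\qquad \Pi=I_d-JJ^{\mathrm T}.
$$
Then $I\preceq\Omega\preceq\kappa I$. The first $K$ coordinates of $\tilde x_i$ equal $z_i$. The others are standard normal and independent of $(y_i,z_i)$.

For a candidate $W$, let $v=\mathrm{vec}(O^{\mathrm T}\Sigma^{1/2}W)\in\mathbb R^K\otimes\mathbb R^d$ and $M=B^{\mathrm T}\Sigma W$. With $\mathcal F_d=(I_K\otimes J)\mathcal F(I_K\otimes J^{\mathrm T})$,
$$
\|v\|^2=\mathrm{tr}(W^{\mathrm T}\Sigma W),\qquad v^{\mathrm T}\Omega v=\|W\|_{\mathrm F}^2,\qquad v^{\mathrm T}\mathcal F_dv=\mathrm{vec}(M)^{\mathrm T}\mathcal F\,\mathrm{vec}(M). \tag{10}
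$$

*Choice of the weight.* Define
$$
(r,\ a,\ b_0)=\frac{\big(1+\Lambda-\kappa_0,\ \ \kappa_0(\kappa_0-1),\ \ \kappa_0\big)}{\Lambda+(\kappa_0-1)^2}.
$$
These numbers are non-negative and satisfy
$$
r+a=1,\qquad r\kappa_0+a=b_0\Lambda,\qquad a+b_0=a^2+b_0^2\Lambda=\delta_\kappa .
$$
Since $r=0$ whenever $\kappa>\kappa_0$, we have $I\preceq r\Omega+aI\preceq b_0\Lambda I$ in all cases. As $\delta>\delta_\kappa$, we can fix $b>b_0$ and $\epsilon_0\in(0,1)$ such that
$$
a+b<\delta(1-\epsilon_0),\qquad a^2+b^2\Lambda<\delta(1-\epsilon_0)^2. \tag{11}
$$

For a constant $\epsilon\in(0,\epsilon_0]$ to be chosen later, set
$$
R=\{r\Omega+(a-\epsilon)I\}^{-1},\qquad q=\mathrm{tr}(\Pi R)/n,
$$
and define $A$ and $T$ by (4). We have $(b_0\Lambda)^{-1}I\preceq R\preceq(1-\epsilon_0)^{-1}I$. Hence $q$ is bounded away from zero and $q\le d/\{n(1-\epsilon_0)\}$. Since $A\succeq-(a+b)I_K$, the first inequality in (11) shows that $I_K+qA$ is uniformly positive definite for large $d$. Thus $T$ is bounded. If $r=0$, it does not depend on $(\Sigma,B)$.

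Let $e_i$ and $f_j$ be the standard basis vectors of $\mathbb R^n$ and $\mathbb R^d$. Put
$$
X=n^{-1/2}\sum_ie_i\tilde x_i^{\mathrm T},\qquad Z=XJJ^{\mathrm T},\qquad \mathcal A=\sum_iA(y_i)\otimes e_ie_i^{\mathrm T},\qquad \mathcal T=\mathcal A(I+q\mathcal A)^{-1}.
$$
Then $\|Z\|=1+o_p(1)$, and
$$
r\|W\|_{\mathrm F}^2-Q_T(W)=v^{\mathrm T}Hv,\qquad H=r\Omega-X^{\mathrm T}\mathcal TX. \tag{12}
$$
We will show that $H+b\mathcal F_d$ is positive definite, whereas $H$ has a negative eigenvalue.

*The free model.* Condition on all $(y_i,z_i)$. Let $\ell_{ij}$, for $1\le i\le n$ and $K<j\le d$, be the creation operators on a full Fock space with vacuum vector $\omega$. The levels of this space are mutually orthogonal, and each $\ell_{ij}$ raises the level by one. Moreover,
$$
\ell_{ij}^*\ell_{i'j'}=1\{(i,j)=(i',j')\}\,I,\qquad \ell_{ij}^*\omega=0 .
$$
The operators $\ell_{ij}+\ell_{ij}^*$ form a free semicircular family. Substituting them for the remaining Gaussian coordinates turns $X$ into
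$$
X_{\mathrm f}=Z+L+N^*,\qquad L=n^{-1/2}\sum_{i,j}e_if_j^{\mathrm T}\otimes\ell_{ij},\qquad N=n^{-1/2}\sum_{i,j}f_je_i^{\mathrm T}\otimes\ell_{ij}.
$$
Let $H_{\mathrm f}=r\Omega-X_{\mathrm f}^*\mathcal TX_{\mathrm f}$.

Let $Y$ be a matrix on $\mathbb R^K\otimes\mathbb R^n$ with $K\times K$ diagonal blocks $Y_{ii}$, and let $Y'$ be a $d\times d$ matrix. The relations above give
$$
L^*YL=\Big(\frac1n\sum_iY_{ii}\Big)\otimes\Pi,\qquad N^*Y'N=\frac{\mathrm{tr}(\Pi Y')}{n}\,I. \tag{13}
$$
In particular,
$$
N^*RN=qI,\qquad \|J^{\mathrm T}RN\|^2\le K\|R\|^2/n,\qquad \|Z^{\mathrm T}\mathcal AL\|^2\le\|\mathcal AZ\|_{\mathrm F}^2/n=O_p(1/n). \tag{14}
$$

Write $X_+=Z+L$. By (13), (14) and the law of large numbers in fixed dimension,
$$
X_+^*\mathcal AX_+=E(A\otimes Jzz^{\mathrm T}J^{\mathrm T})+E(A)\otimes\Pi+o_p(1)=b\mathcal F_d-aI+o_p(1)
$$
in operator norm. We now complete a square, in the spirit of Lehner (1999). With $\Delta=N^*-q\mathcal AX_+$, direct expansion gives
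$$
X_{\mathrm f}^*\mathcal TX_{\mathrm f}=X_+^*\mathcal AX_++q^{-1}NN^*-q^{-1}\Delta^*(I+q\mathcal A)^{-1}\Delta .
$$
Therefore
$$
H_{\mathrm f}=\epsilon I-b\mathcal F_d+(R^{-1}-q^{-1}NN^*)+q^{-1}\Delta^*(I+q\mathcal A)^{-1}\Delta+o_p(1). \tag{15}
$$
By (14), $q^{-1/2}R^{1/2}N$ is an isometry, so $R^{-1}\succeq q^{-1}NN^*$. Writing $\lambda_{\min}$ for the bottom of the spectrum, we obtain
$$
\lambda_{\min}(H_{\mathrm f}+b\mathcal F_d)\ge\epsilon-o_p(1). \tag{16}
$$

*A negative direction.* Let $u$ be a unit eigenvector of $\mathcal F_d$ with eigenvalue $\Lambda$, and put $v_0=u\otimes\omega$. Since $\Pi u=0$, we have $Lv_0=0$. Define
$$
\Phi=RN\mathcal AL,\qquad v=v_0+\sum_{j\ge0}\Phi^jRN\mathcal AZv_0 .
$$

To see that the series converges, let $\nu=d/\{n(1-\epsilon_0)^2\}$ and $\mathcal E(S)=n^{-1}\sum_iA(y_i)SA(y_i)$. For a positive semidefinite $K\times K$ matrix $S$, (13) gives
$$
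\Phi^*(S\otimes I_d)\Phi=n^{-1}\mathrm{tr}(\Pi R^2)\,\mathcal E(S)\otimes\Pi\preceq\nu\,\mathcal E(S)\otimes I_d .
$$
Iteration yields $\|\Phi^j\|^2\le\nu^j\|\mathcal E^j(I_K)\|_{\mathrm F}$. The matrix of $\mathcal E$ converges in probability to $E(A\otimes A)=a^2I+b^2\mathcal F$, which has norm $a^2+b^2\Lambda$. By (11), there is a constant $\vartheta<1$ such that, with probability tending to one, $\|\Phi^j\|^2\le K^{1/2}\vartheta^j$ for all $j$.

Since $\|RN\|^2\le\nu$, it follows that $\|v\|^2\le C_1$ with probability tending to one, where $C_1$ does not depend on $\epsilon$. The vector $v-v_0$ has no component at the vacuum level, so $\|v\|\ge1$.

By construction, $v=v_0+RN\xi$ with $\xi=\mathcal A(Zv_0+Lv)$, and $\|\xi\|=O_p(1)$. Hence $N^*v=q\xi$, and
$$
\langle v,(R^{-1}-q^{-1}NN^*)v\rangle=u^{\mathrm T}R^{-1}u+q\|\xi\|^2-q\|\xi\|^2\le b_0\Lambda .
$$
The second bound in (14) gives $\|J^{\mathrm T}(v-v_0)\|=o_p(1)$. Consequently,
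$$
\|\Delta v\|=q\|\mathcal AZ(v-v_0)\|=o_p(1),\qquad \langle v,\mathcal F_dv\rangle=\Lambda+o_p(1).
$$
Substitution into (15) yields
$$
\langle v,H_{\mathrm f}v\rangle\le\epsilon C_1-(b-b_0)\Lambda+o_p(1).
$$
Choose $\epsilon\in(0,\epsilon_0]$ with $2\epsilon C_1\le(b-b_0)\Lambda$. Then
$$
\lambda_{\min}(H_{\mathrm f})\le-\epsilon+o_p(1). \tag{17}
$$

*Conclusion.* Lemma 2 in Appendix E, applied conditionally, transfers (16) and (17) from $H_{\mathrm f}$ to $H$. Let $H'$ be the matrix (12) for $T'$. We have $\|H'-H\|\le c\|X\|^2$, and $\|X\|$ is bounded by a constant with probability tending to one. For small enough $c$, therefore, with probability tending to one all such $T'$ satisfy
$$
H'+b\mathcal F_d\succeq(\epsilon/2)I,\qquad \lambda_{\min}(H')<0 .
$$
The second inequality shows that the maximum of $Q_{T'}$ in (3) exceeds $r$. The vector $v$ corresponding to $W_{T'}$ thus satisfies $v^{\mathrm T}H'v<0$. The first inequality then gives $b\,v^{\mathrm T}\mathcal F_dv\ge\epsilon\|v\|^2/2$. By (10), this is (5), after decreasing $c$ if necessary. ∎

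## Appendix B. Proof of Theorem 1

Let $y_0$ identify the slice of level $m_0$ that contains $y$. The response $y_0$ also satisfies (1), with $G$ replaced by $G_0=E(G\mid y_0)$. By martingale convergence, $G_0\to G$ in mean square as $m_0\to\infty$. By (7), $\delta_\kappa$ is continuous in $\Lambda$. We may therefore fix $m_0$ so that Proposition 1 applies to $y_0$ on the training sample.

The level $m$ in Algorithm 1 tends to infinity. For large $n$, $\mathcal W_m$ therefore contains a function $T'$ of $y_0$ within the tolerance of Proposition 1. Write $W_0=W_{T'}$.

The score and the overlap are unchanged by rescaling $W$, so normalize every candidate by $\mathrm{tr}(W^{\mathrm T}\Sigma W)=1$. With $M=B^{\mathrm T}\Sigma W$, the vector $W^{\mathrm T}x-M^{\mathrm T}z$ is centred and independent of $(y,z)$ for a fresh observation. Hence
$$
\Gamma_t(W)=\mathrm{cov}\{1(y\le t),\,W^{\mathrm T}xx^{\mathrm T}W\}=M^{\mathrm T}E\{1(y\le t)G\}M .
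$$
Since $-I_K\preceq E\{1(y\le t)G\}\preceq I_K$,
$$
\|\Gamma_t(W)\|_{\mathrm F}\le\|M\|_{\mathrm F}^2=\mathrm{ov}(W). \tag{18}
$$

Let $S_h$ be the slices of level $m_0$ with positive probability, and let $G_{0h}$ be the value of $G_0$ on $S_h$. For $W=W_0$, inequality (5) gives, with probability tending to one,
$$
c\le\sum_h\mathrm{tr}\big[G_{0h}M^{\mathrm T}E\{1(y\in S_h)G\}M\big]\le2\sum_h\|G_{0h}\|_{\mathrm F}\,\max_t\|\Gamma_t(W_0)\|_{\mathrm F}.
$$
Thus $\max_t\|\Gamma_t(W_0)\|_{\mathrm F}\ge c'$ for a constant $c'>0$.

Condition on the training sample. Since $E\|W^{\mathrm T}x\|^4\le3$, every validation average in a score has variance $O(n^{-1/2})$. There are $O(n^{1/4})$ such averages. By Chebyshev's inequality and a union bound, all scores equal $\max_t\|\Gamma_t(W)\|_{\mathrm F}+o_p(1)$ simultaneously. With (18), this gives $\mathrm{ov}(\hat B)\ge c'-o_p(1)$, uniformly over $\mathcal C_\kappa$. ∎

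## Appendix C. Proofs of Theorems 2 and 3

### C.1 Proof of Theorem 2

Let $\phi_s$ be the density of $N_K(0,sI_K)$, so that $\phi_s\le s^{-K/2}\phi_1$. For $0<p<s^{K/2}$, define the law $P'$ of $(y',z')$ as follows.

- With probability $p$, draw $(y,z)$ from $P$ and set $(y',z')=(e^y,s^{1/2}z)$.
- Otherwise, set $y'=0$ and draw $z'$ from the density $(\phi_1-p\phi_s)/(1-p)$.

Then $z'$ is standard normal, so $P'$ is a link. It is symmetric, and the bound on $\phi_s$ shows that it is noisy if $P$ is noisy. Its conditional second moments are given by
$$
G'(e^y)=sG(y)-\theta I_K,\qquad G'(0)=\frac{p\theta}{1-p}I_K .
$$
By (7),
$$
\Lambda(P')=\frac p{\delta_\kappa}+\frac{p^2\theta^2}{1-p}.
$$
Fix $\delta_*\in(\delta,\delta_\kappa)$ and set $\delta'=\delta_*/p$. For small enough $p$, we have $\delta'\Lambda(P')<1$.

Given a sample with link $P'$, covariance $I_d$ and index matrix $U$, discard the observations with $y'=0$ and take logarithms of the other responses. The retained observations are independent draws with link $P$ and parameters (6). As $p\delta'>\delta$, at least $n$ remain with probability tending to one. Apply the given estimator to the first $n$. By (8), its overlap in the isotropic model is at least its overlap under (6). ∎

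### C.2 Proof of Theorem 3

We use a Hermite expansion, as Damian et al. (2025) did for isotropic models. Let $h_k$ be the $k$th Hermite tensor divided by $(k!)^{1/2}$, and put $\zeta_k(y)=E\{h_k(s^{1/2}z)\mid y\}$. Under (6), $E\{h_k(x)\mid y,U\}=U^{\otimes k}\zeta_k(y)$.

Let $U'$ be an independent copy of $U$, and write
$$
\Xi=U^{\mathrm T}U',\qquad F_k(\Xi)=E_y\langle\zeta_k,\Xi^{\otimes k}\zeta_k\rangle .
$$
Parseval's identity under $\mathbb Q$ gives
$$
\sup_\psi\frac{(E_{\mathbb P}\psi)^2}{E_{\mathbb Q}(\psi^2)}=E\sum_{k_1+\cdots+k_n\le D}\ \prod_{i=1}^nF_{k_i}(\Xi). \tag{19}
$$
Here $F_0=1$, and $F_1=0$ by symmetry. By (7), $|F_2|\le\|\Xi\|_{\mathrm F}^2/(2\delta_\kappa)$. Jensen's inequality and $\phi_s\le s^{-K/2}\phi_1$ give
$$
E\|\zeta_k\|^2\le s^{-K/2}E\|h_k(z)\|^2\le s^{-K/2}K^k,
$$
so $|F_k|\le s^{-K/2}(K\|\Xi\|_{\mathrm F})^k$.

The matrix $\Xi$ is distributed as a $K\times K$ corner of a Haar orthogonal matrix. Its density on $\{\|\Xi\|<1\}$ is $c_d\det(I_K-\Xi^{\mathrm T}\Xi)^{(d-2K-1)/2}$ (Eaton, 1989, Chapter 7), where $c_d=O(d^{K^2/2})$. The density is therefore at most
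$$
Cd^{K^2/2}\exp\{-(d-2K-1)\|\Xi\|_{\mathrm F}^2/2\}. \tag{20}
$$

For a small constant $\eta$, on the event $\|\Xi\|_{\mathrm F}\le\eta$ the sum in (19) is at most
$$
\Big(1+\sum_{k\ge2}|F_k|\Big)^n\le\exp\{n(1/\delta_\kappa+C\eta)\|\Xi\|_{\mathrm F}^2/2\}.
$$
Choose $\eta$ so that $\delta(1/\delta_\kappa+C\eta)<1$. Integration against (20) shows that this event contributes $O(1)$.

By (20), the complementary event has probability at most $e^{-cd}$. The sum has at most $(n+1)^D$ terms, each of absolute value at most $C^D$, so it is always at most $e^{o(d)}$. The complementary event therefore contributes $o(1)$. ∎

## Appendix D. Proofs of Theorem 4 and Corollary 1

### D.1 Proof of Theorem 4

We use the second moment method, as Mondelli and Montanari (2019) did for $\Sigma=I_d$. First let $\gamma<1$. Take (6) with $U=u$ uniform on the sphere, and let $\mathcal L_u$ be the likelihood ratio of the sample with respect to $\mathbb Q$.

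*The second moment.* For $\rho=u^{\mathrm T}u'\in(-1,1)$,
$$
E_{\mathbb Q}(\mathcal L_u\mathcal L_{u'})=F(\rho)^n,\qquad F(\rho)=E\{\mathcal M_\rho(w,w')\}.
$$
Here $w,w'$ are conditionally independent copies of $s^{1/2}z$ given $y$, and $\mathcal M_\rho$ is the standard bivariate normal density with correlation $\rho$, divided by the product of its marginals. With $w_\pm=(w\pm w')/2^{1/2}$,
$$
\mathcal M_\rho=(1-\rho^2)^{-1/2}\exp\Big\{\frac{\rho w_+^2}{2(1+\rho)}-\frac{\rho w_-^2}{2(1-\rho)}\Big\}.
$$
Under (9), $(w,w')$ is an equal mixture of two centred normal laws with variances $s$ and covariances $\pm s\gamma$. Gaussian integration gives
$$
F(\rho)=\frac{g(\rho)+g(-\rho)}2,\qquad g(\rho)=\{(1-t_1\rho)(1-t_2\rho)\}^{-1/2},
$$
where $t_1=s\gamma+\theta$ and $t_2=s\gamma-\theta$. Note that $|t_2|\le t_1\le1$.

Put $\tau=(1-t_1^2\rho^2)(1-t_2^2\rho^2)$. Since $\tau^{1/2}\le1-(t_1^2+t_2^2)\rho^2/2$,
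$$
F(\rho)^2=\frac{1+t_1t_2\rho^2+\tau^{1/2}}{2\tau}\le\frac{1-\theta^2\rho^2}{\tau}.
$$
Hence
$$
2\log F(\rho)\le\sum_{k\ge1}\frac{c_k\rho^{2k}}k,\qquad c_k=t_1^{2k}+t_2^{2k}-\theta^{2k},
$$
and $c_1=2s^2\gamma^2+\theta^2=1/\delta_\kappa$. We claim that $c_k\le c_1$ for all $k\ge2$.

Suppose that $\gamma\le2/3$. As $s\ge1/(1+2\gamma^2)\ge9/17$, we have $t_1=1-s(1-\gamma)\le14/17$ and $\theta/(s\gamma)\le2\gamma\le4/3$. The latter bound gives $t_1^2+t_2^2=2(s^2\gamma^2+\theta^2)\le25c_1/17$. Therefore
$$
c_k\le t_1^2(t_1^2+t_2^2)\le(4900/4913)\,c_1 .
$$

Suppose instead that $s\gamma\ge2\theta$, which holds when $\kappa\le1+\gamma/2$. Then $t_2\ge\theta$ and $t_2+\theta\le1$, so
$$
t_2^{2k}-\theta^{2k}\le(t_2^2-\theta^2)(t_2^2+\theta^2)^{k-1}\le t_2^2-\theta^2 .
$$
Together with $t_1^{2k}\le t_1^2$, this proves the claim. In both cases,
$$
F(\rho)\le(1-\rho^2)^{-c_1/2}. \tag{21}
$$

*The posterior overlap.* For independent uniform $u,u'$, the density of $\rho$ is at most $d^{1/2}(1-\rho^2)^{(d-3)/2}$. Fix $\eta\in(0,1)$. Since $\delta c_1<1$, (21) gives a constant $c>0$ such that, for large $d$,
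$$
E\{F(\rho)^n1(|\rho|>\eta)\}\le e^{-2cd}.
$$
Let $\mathcal L=E_u\mathcal L_u$, and let $\tilde u$ be an independent draw from the posterior. Splitting according to whether $\mathcal L\le e^{-cd}$ gives
$$
\mathrm{pr}(|u^{\mathrm T}\tilde u|>\eta)\le E_{\mathbb Q}\{\mathcal L\,1(\mathcal L\le e^{-cd})\}+e^{cd}E\{F(\rho)^n1(|\rho|>\eta)\}\le2e^{-cd}.
$$
It follows that
$$
\mu^2:=E\|E(uu^{\mathrm T}\mid\text{data})\|_{\mathrm F}^2=E\{(u^{\mathrm T}\tilde u)^2\}\le\eta^2+2e^{-cd}. \tag{22}
$$
By (8) and the Cauchy–Schwarz inequality, $E\{\mathrm{ov}(\hat B)\}\le\mu$ for every estimator. Since $\eta$ is arbitrary, the result follows for $\gamma<1$.

*The noiseless case.* For $\gamma=1$ and $\kappa\le3/2$, choose $s\in(2/3,1]$ with $s\ge1/\kappa$ and $\delta\{2s^2+(1-s)^2\}<1$. Use this $s$ in (6). For $\gamma<1$ close to one we have $s\gamma\ge2\theta$, so (22) holds uniformly in such $\gamma$.

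For fixed $n$ and $d$, $\mu$ is the supremum of $E\langle\psi,uu^{\mathrm T}\rangle/(E\|\psi\|_{\mathrm F}^2)^{1/2}$ over bounded continuous matrix-valued functions $\psi$ of the data. It is therefore lower semicontinuous in $\gamma$, and (22) also holds at $\gamma=1$. ∎

### D.2 Proof of Corollary 1

For $\gamma\le2/3$, combine Theorems 1 and 4. For $\gamma=1$, we have $\delta_{3/2}=1$, and both $\delta_\kappa$ and $\mathcal C_\kappa$ are non-decreasing in $\kappa$. Theorem 4 thus excludes recovery below $\min(\delta_\kappa,1)$, while Theorem 1 gives recovery above $\delta_\kappa$.

It remains to treat $n>d$. The column space of the design matrix is spanned by $\mathbf z=(z_1,\ldots,z_n)^{\mathrm T}$ and $d-1$ independent standard normal vectors. Almost surely, the only vectors in this space whose absolute coordinates are $(|y_1|,\ldots,|y_n|)$ are $\pm\mathbf z$. A search over signs therefore recovers $\pm B$ exactly. ∎

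## Appendix E. Auxiliary Lemmas

The first lemma is the two-sided spectral comparison of Bandeira et al. (2024), which strengthens the inclusion proved by Bandeira et al. (2023). We have bounded their weak variance parameter by $\upsilon$.

**Lemma 1.** Let $Y=A_0+\sum_{k\ge1}g_kA_k$ be a finite sum, where the $A_k$ are symmetric $m\times m$ matrices and the $g_k$ are independent standard normal variables. Let $Y_{\mathrm f}=A_0\otimes I+\sum_{k\ge1}A_k\otimes s_k$ for a free semicircular family $(s_k)$. Put
$$
\sigma^2=\Big\|\sum_{k\ge1}A_k^2\Big\|,\qquad \upsilon^2=\|\mathrm{cov}\{\mathrm{vec}(Y)\}\| .
$$
There is a universal constant $C$ such that, for every $t\ge0$, with probability at least $1-e^{-t^2}$ the Hausdorff distance between the spectra of $Y$ and $Y_{\mathrm f}$ is at most
$$
C\{(\sigma\upsilon)^{1/2}(\log m)^{3/4}+\upsilon t\}.
$$

**Lemma 2.** Let $Z$ and symmetric matrices $S,\mathcal T$ be deterministic, with norms at most $C_0$. Let $X=Z+n^{-1/2}\sum_{i\le n,\,j>K}g_{ij}e_if_j^{\mathrm T}$, with independent standard normal $g_{ij}$, and define $X_{\mathrm f}$ as in Appendix A. Then, uniformly in $Z,S,\mathcal T$,
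$$
\lambda_{\min}(S-X^{\mathrm T}\mathcal TX)=\lambda_{\min}(S-X_{\mathrm f}^*\mathcal TX_{\mathrm f})+o_p(1).
$$

*Proof.* Write $\mathcal T=V^{\mathrm T}\mathcal JV$, where $\mathcal J$ is a diagonal matrix of signs and $\|V\|^2\le C_0$. For real $\lambda$, consider
$$
Y(\lambda)=\begin{pmatrix}S-\lambda I&X^{\mathrm T}V^{\mathrm T}\\ VX&\mathcal J\end{pmatrix}
=\Psi^{\mathrm T}\begin{pmatrix}S-X^{\mathrm T}\mathcal TX-\lambda I&0\\0&\mathcal J\end{pmatrix}\Psi,
\qquad
\Psi=\begin{pmatrix}I&0\\ \mathcal JVX&I\end{pmatrix}.
$$
With probability tending to one, $\|X\|$, $\|\Psi\|$ and $\|\Psi^{-1}\|$ are bounded by constants. On this event, the distance from zero to the spectrum of $Y(\lambda)$ is within constant factors of
$$
\min\big[1,\ \mathrm{dist}\{\lambda,\mathrm{sp}(S-X^{\mathrm T}\mathcal TX)\}\big].
$$
The same holds in the free model, since (13) gives $\|L\|\le1$ and $\|N\|^2\le d/n$.

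The Gaussian coefficients of $Y(\lambda)$ have off-diagonal blocks $n^{-1/2}V(I_K\otimes e_if_j^{\mathrm T})$ and their transposes. Hence $\sigma^2\le C_0\max(1,d/n)$ and $\upsilon^2\le2KC_0/n$.

The spectra of the two operators in the statement lie in a fixed bounded interval. Apply Lemma 1 with $t=n^{1/4}$ at each point of a grid of spacing $1/n$ in this interval, and take a union bound. If a point belongs to either spectrum, the corresponding linearization at the nearest grid point has spectrum within $O(1/n)$ of zero. The other linearization then has spectrum within $o(1)$ of zero, so the point lies within $o(1)$ of the other spectrum. The Hausdorff distance between the two spectra is thus $o_p(1)$. ∎
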